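\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Eg}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Nearest Controllable Languages for Fuzzy Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An uncontrollable fuzzy specification is usually replaced by its supremal controllable sublanguage or its infimal controllable superlanguage. We ask instead for the controllable fuzzy language nearest to it. Plant and specification are deterministic finite maxmin automata, and nearness is measured by the Minkowski distance of order $p$, with sums discounted when the plant language is infinite. For $p=1$ and $p=\infty$, a nearest language can be found in polynomial time. For each fixed integer $p\geq2$, some nearest language is still finite-state, but an optimal supervisor may need exponentially many different enabling degrees, and computing the $p$th power of the least distance to within $1$ is PSPACE-hard. Both facts hold for a crisp specification and an acyclic plant with a single fuzzy transition. We give a matching exponential bound on the number of degrees, a polynomial-space algorithm for any prescribed number of digits, and a fully polynomial approximation scheme. For the Euclidean distance, crisp plants can be handled in polynomial time, whereas for undiscounted acyclic fuzzy plants it is PSPACE-complete to decide whether the first event should be enabled to a degree above one half.
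\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{discrete} event system (DES) changes its state when events occur, and its behavior is the set of event strings that it can produce. In the theory of Ramadge and Wonham \cite{RW87}, a supervisor shapes this behavior by disabling some of the events, and the behaviors obtainable in this way are the controllable languages. A specification that is not controllable is traditionally approximated from inside \cite{WR87} or from outside \cite{LC90}.

Fuzzy DES were introduced by Lin and Ying \cite{LY02} for plants whose states and transitions are vague. Their supervisory control was developed by Cao and Ying \cite{CY05} and, in a different model, by Qiu \cite{Q05}. In \cite{CY05} the plant is a maxmin automaton, and the supervisor may enable each controllable event to any degree in $[0,1]$. For an uncontrollable fuzzy specification $\K$, that paper constructs the supremal controllable fuzzy sublanguage $\K^\uparrow$ and the infimal controllable fuzzy superlanguage $\K^\downarrow$. Schmidt and Boutalis \cite{SB08} later computed both for more general systems.

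These approximations are one-sided. This suits a hard constraint, but it is less suitable when the grades of $\K$ are targets, estimated by an expert, that may be missed in either direction. Moreover, every nonzero grade of $\K^\uparrow$ or $\K^\downarrow$ already occurs in the given finite automata, so neither makes real use of the supervisor's continuum of degrees. This raises a question that does not seem to have been studied. Which controllable fuzzy language is \emph{nearest} to $\K$, and how many degrees does a supervisor need to achieve it?

The aim of this paper is to answer the question for deterministic finite automata and the Minkowski distances $d_p$. Let $n$ be the number of states of a joint automaton for plant and specification; it is polynomial in the size of the input. We prove the following.

1) For the Hamming distance $d_1$ and the Chebyshev distance $d_\infty$, a nearest language with at most $2n+1$ grades can be computed in polynomial time (Theorem \ref{Teasy}).

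2) For each fixed integer $p\geq2$, some nearest language is finite-state, and the number of grades needed in the worst case is $2^{\Theta(n)}$ (Theorems \ref{Tfinite} and \ref{Tmany}).

3) For the same $p$, the least value of $d_p^{\,p}$ can be computed to any given number of digits in polynomial space, and computing it to within $1$ is PSPACE-hard. A language within a factor $1+1/j$ of the least distance can nevertheless be found in time polynomial in the input and $j$ (Theorems \ref{Talg} and \ref{Thard}).

4) For the undiscounted Euclidean distance and acyclic plants, deciding whether some nearest language gives the first event a grade above $1/2$ is PSPACE-complete (Theorem \ref{Tfirst}).

The lower bounds use three events, a crisp specification, and an acyclic plant all of whose transitions are crisp, except for one transition of grade $1/2$ (two in the last result). Some fuzziness in the plant is indispensable: for a crisp plant, the Euclidean problem takes polynomial time and needs at most $n+2$ grades (Proposition \ref{Pcrisp}).

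Let us relate these results to earlier work. For crisp DES, Cao and Ying \cite{CY06} sought controllable languages that are close to a specification in a Hausdorff metric, and Ray, Fu, and Lagoa \cite{RFL04} optimized a signed measure of the controlled language. The closest question was asked by Pantelic and Lawford \cite{PL12}, who minimized a pseudometric between probabilistic generators. Closest consistent data have also been studied for finite systems of maxmin equations \cite{X26}. As an optimization problem, ours is an isotonic regression \cite{BBBB72,KRS15} on the tree of strings, but the tree is given only through an automaton, and the grades of the plant make the losses nonconvex. The convex case is governed by Gittins-type indices \cite{BE04,VWB85}, and Proposition \ref{Pcrisp} is an instance of that known principle. The plan of our lower bounds, which is to generate fast waves in a monotone real parameter and to read truth values from that parameter, comes from the work of Fearnley, Ibsen-Jensen, and Savani \cite{FIS20} on one-clock priced timed games. Their waves are produced by the pointwise maxima and minima of two opposing players. Here there is no opponent, and only sums and running minima are available. The main new step is an identity by which these two operations halve the period of a piecewise quadratic wave (Lemma \ref{Lhalf}).

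Section II recalls the model, and Section III formulates the problem. Section IV contains the algorithms and upper bounds. The lower bounds on the number of degrees and on the complexity are proved in Sections V and VI, and Section VII lists some open questions.

\section{Preliminaries}
This section fixes the control framework and the distances. We write $\wedge$ for minimum, $x_+=\max(x,0)$, and $x_-=\min(x,0)$.

\subsection{Fuzzy Discrete Event Systems}
We follow \cite{CY05}. The finite event set $E$ is split into the controllable events $E_c$ and the uncontrollable events $E_{uc}$, and $\epsilon$ is the empty string. A (nonempty) \emph{fuzzy language} is a map $\M:E^*\to[0,1]$ such that $\M(\epsilon)=1$ and $\M(se)\leq\M(s)$ for all $s\in E^*$ and $e\in E$. Its values are its \emph{grades}, and it is \emph{crisp} if they all lie in $\{0,1\}$. The set of strings of positive grade is $supp(\M)$. Inclusion of fuzzy languages is the pointwise order.

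A \emph{deterministic fuzzy automaton} is a finite deterministic automaton, with a partial transition function, whose transitions carry grades in $(0,1]$. The fuzzy language that it generates gives a nonempty string the least grade on its path, and gives $0$ to a string with no path. Throughout, the plant $G$ and the specification $H$ are such automata with rational grades. They generate $\LL$ and $\K$, respectively, and $\K\subseteq\LL$.

A \emph{fuzzy supervisor} $S$ assigns to $s\in supp(\LL)$ and $e\in E$ an \emph{enabling degree} $S(s)(e)\in[0,1]$, which must be $1$ for $e\in E_{uc}$. The controlled behavior is given by $\LL^S(\epsilon)=1$ and
$$\LL^S(se)=\LL^S(s)\wedge S(s)(e)\wedge\LL(se).$$

\begin{Prop}[\cite{CY05}]\label{PCY}
A nonempty fuzzy language $\M\subseteq\LL$ equals $\LL^S$ for some $S$ if and only if it is \emph{controllable}, that is, $\M(se)=\M(s)\wedge\LL(se)$ for all $s\in E^*$ and $e\in E_{uc}$.
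\end{Prop}

Below, controllable languages are always nonempty and contained in $\LL$. A grade of $\LL^S$ is either a grade of $\LL$ or a degree of $S$. Conversely, a controllable $\M$ is achieved by $S(s)(e)=\M(se)$ for $e\in E_c$. Counting grades therefore amounts to counting degrees.

\subsection{Minkowski Distances}
Let $\gamma\in(0,1]$ be a rational number such that
$$W=\sum_{s\in supp(\LL)}\gamma^{|s|}<\infty.$$
Any $\gamma<1/|E|$ will do, and $\gamma=1$ is allowed exactly when $supp(\LL)$ is finite. For $\M\subseteq\LL$ and a positive integer $p$, put
$$d_p(\M,\K)=\Big(\sum_{s}\gamma^{|s|}\,|\M(s)-\K(s)|^p\Big)^{1/p},$$
and put $d_\infty(\M,\K)=\sup_s|\M(s)-\K(s)|$. When $\gamma=1$, the distances $d_1$ and $d_2$ are the usual Hamming and Euclidean distances of fuzzy sets. An \emph{instance} consists of $G$, $H$, $E_c$, and $\gamma$, with numbers written in binary. The order $p$ is fixed.

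\section{Formalism for Nearest Controllable Languages}
In this section we state the problem and turn it into a dynamic program with one real parameter.

\begin{Def}
A controllable fuzzy language $\M$ is a \emph{nearest language} if it minimizes $d_p(\M,\K)$ among all controllable fuzzy languages. For finite $p$, the least value of $d_p(\M,\K)^p$ is denoted by $\opt_p$.
\end{Def}

\begin{Eg}\label{E1}
Let $E_c=\{c\}$, $E_{uc}=\{a,b\}$, $\gamma=1$, $p=2$, and, in Zadeh's notation,
$$\K=\frac1\epsilon+\frac1c+\frac1{ca},\qquad
\LL=\K+\frac1{cb}+\frac{0.5}{cba}+\frac{0.5}{cbb}.$$
If $c$ is enabled to degree $y$, the squared distance is
$$2(1-y)^2+y^2+2(y\wedge\tfrac12)^2.$$
The language $\K^\uparrow$ corresponds to $y=0$ and costs $2$, while $\K^\downarrow$ corresponds to $y=1$ and costs $3/2$. There are two local minima, $6/5$ at $y=2/5$ and $7/6$ at $y=2/3$. So the nearest language has $\M(c)=2/3$, a grade that occurs in neither $\K$ nor $\LL$. If the term $0.5/caa$ is added to $\LL$, the optimum jumps to $1/3$.
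\end{Eg}

With $s\in supp(\LL)$, associate the state of $G$ reached by $s$, the state of $H$ reached by $s$ (or a dummy state), and the numbers $\LL(s)$ and $\K(s)$. These quadruples are the states of a crisp deterministic automaton of polynomial size that generates $supp(\LL)$. We call it the \emph{joint automaton}. Let $Q$ be its state set, $n=|Q|$, and $q_0$ its initial state, and write $qs$ for the state reached from $q$ by $s$. Each state has a \emph{label} $(\ell_q,k_q)$ such that $\LL(s)=\ell_{q_0s}$ and $\K(s)=k_{q_0s}$.

Let $T_q$ be the set of strings $s$ for which $qs$ is defined, and let $W_q=\sum_{s\in T_q}\gamma^{|s|}$. Sums over events will range over those defined at the state in question. All $W_q$ are finite, and $W_q=1+\gamma\sum_eW_{qe}$. If $A$ is the adjacency matrix of the joint automaton or of a subautomaton, then $\sum_i(\gamma A)^i$ converges to $(I-\gamma A)^{-1}$. The entries of this matrix, and hence the $W_q$, are rationals of polynomial length.

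\begin{Def}
A \emph{policy} from $(q,y)\in Q\times[0,1]$ is a map $\pi:T_q\to[0,1]$ such that $\pi(\epsilon)=y$, $\pi(se)=\pi(s)$ for $e\in E_{uc}$, and $\pi(se)\leq\pi(s)$ for $e\in E_c$. Its values are called \emph{caps}.
\end{Def}

Let $\hat s$ be the longest prefix of $s$ that is empty or ends in a controllable event. If $\pi$ is a policy from $(q_0,1)$, then $\pi\wedge\LL$ is controllable. Conversely, Proposition \ref{PCY} shows that a controllable $\M$ satisfies
\begin{equation}\label{hat}
\M(s)=\M(\hat s)\wedge\LL(s).
\end{equation}
Thus $\M=\pi\wedge\LL$ for the policy $\pi(s)=\M(\hat s)$, which we call \emph{the policy of $\M$}.

In the rest of this section $p$ is finite. The \emph{loss} at $q$ is $\omega_q(y)=|(y\wedge\ell_q)-k_q|^p$, and the \emph{cost} of a policy from $(q,y)$ is $\sum_{s\in T_q}\gamma^{|s|}\omega_{qs}(\pi(s))$. In the product topology the policies form a compact set and the cost is continuous. Hence there is a least cost $V_q(y)$. In particular, nearest languages exist, and $\opt_p=V_{q_0}(1)$. Replacing $\pi$ by $(\pi+y'-y)_+$ shows that $V_q$ is $pW_q$-Lipschitz. Put $U_q(y)=\min_{0\leq y'\leq y}V_q(y')$.

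\begin{Prop}\label{PBell}
We have
\begin{equation}\label{bell}
V_q(y)=\omega_q(y)+\gamma\sum_{e\in E_{uc}}V_{qe}(y)+\gamma\sum_{e\in E_c}U_{qe}(y).
\end{equation}
A policy $\pi$ from $(q,y)$ is optimal if and only if $\pi(se)$ minimizes $V_{qse}$ on $[0,\pi(s)]$ for all $se\in T_q$ with $e\in E_c$.
\end{Prop}
\begin{IEEEproof}
The parts of a policy below different first events can be chosen independently, which gives (\ref{bell}). Apply (\ref{bell}) along $\pi$ down to depth $i$. The remainder is at most $\sum_{s\in T_q,|s|\geq i}\gamma^{|s|}$, which tends to $0$. So the cost of $\pi$ exceeds $V_q(y)$ by
$$\sum_{se\in T_q,\ e\in E_c}\gamma^{|se|}\big[V_{qse}(\pi(se))-U_{qse}(\pi(s))\big],$$
and all terms of this sum are nonnegative.
\end{IEEEproof}

We shall use the linear programming method for Markov decision processes \cite{P94} in the following form.

\begin{Lem}\label{LLP}
Consider finitely many unknowns $v_{q,i}$ and equations
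$$v_{q,i}=\alpha_{q,i}+\gamma\sum_e\min X_{q,i,e},$$
where $\alpha_{q,i}$ is rational and $X_{q,i,e}$ is a nonempty finite list of rational constants and unknowns of the form $v_{qe,j}$. The system has a unique solution, which is computable in polynomial time. If the constants in each $X_{q,i,e}$ change by at most $\eta W_{qe}$, then $v_{q,i}$ changes by at most $\eta W_q$.
\end{Lem}
\begin{IEEEproof}
The right side is a monotone map $\Phi$. Since $\gamma\sum_eW_{qe}=W_q-1$, it is a contraction in the norm $\max|v_{q,i}|/W_q$. Its unique fixed point is therefore the greatest $v$ with $v\leq\Phi(v)$. This condition becomes linear once a variable is introduced for each minimum, so the fixed point solves a linear program. Finally, if $v$ solves either the original or the changed system, then $(v_{q,i}-\eta W_q)$ satisfies this condition for the other one.
\end{IEEEproof}

For a finite set $\Gamma\subseteq[0,1]$ containing $1$, define $V^\Gamma_q$ and $U^\Gamma_q$ on $\Gamma$ by admitting only caps in $\Gamma$. Proposition \ref{PBell} holds for these functions with the same proof.

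\begin{Prop}\label{PGamma}
Among the policies from $(q_0,1)$ with caps in $\Gamma$, there is a cheapest one whose language is generated by a deterministic fuzzy automaton with at most $n|\Gamma|$ states. If $\Gamma$ is given as a list of rationals, this automaton and all values $V^\Gamma_q(y)$ are computable in polynomial time.
\end{Prop}
\begin{IEEEproof}
Take the states $(q,y)\in Q\times\Gamma$. Let $e$ lead from $(q,y)$ to $(qe,y')$ with grade $y'\wedge\ell_{qe}$, omitting transitions of grade $0$. Here $y'=y$ if $e\in E_{uc}$, and otherwise $y'$ is a minimizer of $V^\Gamma_{qe}$ on $\Gamma\cap[0,y]$. Now apply Proposition \ref{PBell} and Lemma \ref{LLP}.
\end{IEEEproof}

The next lemma adapts the level-set argument of isotonic regression \cite{BBBB72}. What matters is that the set of strings involved is described by a set of states.

\begin{Lem}\label{Llocal}
Let $y\in(0,1)$ be a local minimizer of $V_q$. There is a set $Z\subseteq Q$ with the following property. Let $B$ consist of the strings in $T_q$ along which every controllable transition ends in $Z$, and let $\phi=\sum_{s\in B}\gamma^{|s|}\omega_{qs}$. Then, for all $y'$ near $y$,
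$$0\leq V_q(y')-V_q(y)\leq\phi(y')-\phi(y).$$
\end{Lem}
\begin{IEEEproof}
Let $Z=\{r:V_r(y)=U_r(y)\}$. For $r\notin Z$, fix a minimizer $y_r$ of $V_r$ on $[0,y]$; then $y_r<y$. Use the cap $y'$ on $B$, and on leaving $B$ by a transition into $r$, continue with an optimal policy from $(r,y_r)$. This is a policy whenever $y'$ is at least every $y_r$. Its cost is $\phi(y')$ plus a constant, and by Proposition \ref{PBell} it is optimal for $y'=y$.
\end{IEEEproof}

\section{Computation of Nearest Controllable Languages}
We begin with the two distances for which the problem is easy, and then give upper bounds for the others.

\begin{Thm}\label{Teasy}
For $p=1$ and $p=\infty$, a deterministic fuzzy automaton generating a nearest language with at most $2n+1$ grades can be computed in polynomial time.
\end{Thm}
\begin{IEEEproof}
Let $p=1$ and $\Gamma=\{0\}\cup\{k_q,\ell_q:q\in Q\}$. Consider the optimal policy from $(q_0,1)$ that always takes the largest minimizer in Proposition \ref{PBell}. Suppose that, on entering $q$, it strictly lowers the cap to some $y\notin\Gamma$. Then $y$ is a local minimizer of $V_q$. The function $\phi$ of Lemma \ref{Llocal} is affine near $y$ and has a local minimum there, so it is constant near $y$. Hence so is $V_q$, contrary to the choice of $y$. All caps thus lie in $\Gamma$, and Proposition \ref{PGamma} applies.

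Let $p=\infty$. For $s\in supp(\LL)$, put $\alpha(s)=\LL(s)-\K(s)$ if $\hat s=\epsilon$, and otherwise put
$$\alpha(s)=(\LL(s)-\K(s))\wedge\tfrac12(\K(\hat s)-\K(s)).$$
The maximum $\alpha$ of these numbers is found by reachability tests in the joint automaton. If $\M$ is controllable and $d=d_\infty(\M,\K)$, then (\ref{hat}) gives $\K(s)+d\geq(\K(\hat s)-d)\wedge\LL(s)$, and it gives $\M(s)=\LL(s)$ when $\hat s=\epsilon$. Hence $d\geq\alpha$. Conversely, let $\pi(s)=1$ if $\hat s=\epsilon$, and $\pi(s)=(\K(\hat s)-\alpha)_+$ otherwise. This is a policy with $\pi\wedge\LL\geq\K-\alpha$, and $\alpha(s)\leq\alpha$ gives $\pi\wedge\LL\leq\K+\alpha$. Its language is generated on pairs of a state and a cap, as before.
\end{IEEEproof}

\begin{Thm}\label{Tfinite}
Let $p\geq2$ be an integer. The grades of all nearest languages lie in one set $\Gamma^*$ with at most $n^22^n+n+1$ elements. Some nearest language is generated by a deterministic fuzzy automaton with at most $n|\Gamma^*|$ states. For $p=2$, the elements of $\Gamma^*$ are rationals of polynomial length.
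\end{Thm}
\begin{IEEEproof}
Let $\Gamma^*$ consist of $0$ and, for all $q\in Q$, the number $\ell_q$ and the local minimizers of $V_q$ in $(0,\ell_q)$. The policy of a nearest language starts with the cap $1=\ell_{q_0}$. When it strictly lowers the cap on entering $q$, the new cap is at most $\ell_q$, and so it lies in $\Gamma^*$ by Proposition \ref{PBell}. Thus all caps and grades lie in $\Gamma^*$.

Let $y\in(0,\ell_q)$ be a local minimizer of $V_q$ that differs from every $\ell_r$. Take $Z$, $B$, and $\phi$ from Lemma \ref{Llocal}, and let $B'=\{s\in B:\ell_{qs}>y\}$. Near $y$, the function $\phi$ differs by a constant from
$$y'\mapsto\sum_{s\in B'}\gamma^{|s|}|y'-k_{qs}|^p.$$
This function is strictly convex, because $\epsilon\in B'$. So $y$ is its unique minimizer, and $y$ is determined by $q$, $Z$, and $\{r:\ell_r>y\}$. There are at most $n\cdot2^n\cdot n$ such triples. This bounds $|\Gamma^*|$, and Proposition \ref{PGamma} supplies the automaton.

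For $p=2$, we have $y=\sum_{B'}\gamma^{|s|}k_{qs}/\sum_{B'}\gamma^{|s|}$. As $\ell$ never increases along a transition, $B'$ is the set of strings defined at $q$ in a subautomaton. Both sums are therefore rationals of polynomial length.
\end{IEEEproof}

\begin{Thm}\label{Talg}
Let $p\geq2$ be an integer, and let a positive integer $j$ be given in unary.

1) The number $\opt_p$ can be computed to within $2^{-j}$ in polynomial space.

2) An automaton for a controllable language whose distance from $\K$ is at most $1+1/j$ times the least distance can be computed in polynomial time.

3) If $p=2$ and $\gamma=1$, polynomial space suffices to decide whether $\opt_2\leq t$ for a given rational $t$, and whether some nearest $\M$ has $\M(c)>1/2$ for a given $c\in E_c$.
\end{Thm}
\begin{IEEEproof}
Note first that rounding the caps of a policy from $(q_0,1)$ down to a finite set $\Gamma\supseteq\{0,1\}$ yields another such policy.

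1) Let $\eta$ be a negative power of $2$ and $\Gamma=\{0,\eta,2\eta,\ldots,1\}$. By rounding, $0\leq V^\Gamma_{q_0}(1)-\opt_p\leq p\eta W$. Go through $y\in\Gamma$ in increasing order. We have $U^\Gamma_r(0)=V^\Gamma_r(0)$ and $U^\Gamma_r(y)=V^\Gamma_r(y)\wedge U^\Gamma_r(y-\eta)$ for $y>0$. So the $n$ numbers $V^\Gamma_q(y)$ solve a system as in Lemma \ref{LLP}, whose list constants are the $U^\Gamma_r(y-\eta)$. We store only these constants, rounded to multiples of $\eta^2$. Since $W_q\geq1$, the lemma shows that the error at $q$ after $i$ roundings is at most $i\eta^2W_q$. The total error is thus at most $(p+1)\eta W$, and it suffices to take $\log(1/\eta)$ polynomially large.

2) If $\K$ is controllable, output $H$. Otherwise there is an uncontrollable transition from some $q$ to $r=qe$ with $g=(k_q\wedge\ell_r)-k_r>0$. Choose $s$ with $q_0s=q$ and $|s|<n$. Every controllable $\M$ has $|\M(s)-k_q|+|\M(se)-k_r|\geq g$, so the least distance $d$ is at least $\gamma^ng/2$. Put $\eta=1/(2j)$ and $\xi=\eta\gamma^ng/(2W)$. Let $\Gamma$ consist of $0$, $1$, and, for every grade $k$ of $\K$, the number $k$ and the nonnegative numbers $k-\xi(1+\eta)^i$, $i\geq0$. This list has polynomial length.

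Round an optimal policy down to $\Gamma$. Where the cap was at least $\K(s)$, the deviation from $\K(s)$ does not grow. Elsewhere, a deviation $u$ becomes at most $(1+\eta)u+\xi$. By Minkowski's inequality the new distance is at most $(1+\eta)d+\xi W\leq(1+2\eta)d$. Apply Proposition \ref{PGamma}.

3) The joint automaton is now acyclic. Let $\Gamma$ be the set of fractions in $[0,1]$ with denominator at most $2^i$. By Theorem \ref{Tfinite}, a polynomially large $i$ ensures that $\Gamma$ contains $\Gamma^*$ and all $k_q$, and that $2^i$ bounds the denominator of $t$. The questions then become whether $V^\Gamma_{q_0}(1)\leq t$, and whether $q_0c$ is defined and $V^\Gamma_{q_0c}$ has a minimizer $y$ with $y\wedge\ell_{q_0c}>1/2$.

All numbers to be compared are integer multiples of $1/((2^i)!)^2$. It is therefore enough to work with losses truncated to exponentially many binary digits. Tabulate the functions $V^\Gamma_q$ by (\ref{bell}), one state at a time, in reverse topological order. Each of these $n$ steps acts on a table of exponential length, and only expands short fractions and adds and compares long numbers. This can be done digit by digit in polynomial work space. The composition of the $n$ steps also takes polynomial space if the digits of the intermediate tables are recomputed on demand.
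\end{IEEEproof}

For a crisp plant the problem is convex, and the optimal cap is the running minimum of an index, as in \cite{BE04}. We include a proof because Section VI needs the algorithm.

\begin{Prop}\label{Pcrisp}
Let $p=2$ and let $\LL$ be crisp. Each $V_q$ has a unique minimizer $z_q$. The nearest language is unique, has at most $n+2$ grades, and is achieved by $S(s)(e)=z_{q_0se}$ for $e\in E_c$. The numbers $z_q$, and $U_q(y)$ for a given rational $y$, are computable in polynomial time.
\end{Prop}
\begin{IEEEproof}
Convex combinations of policies are policies, and all losses are strictly convex. Hence $V_q$ is strictly convex, and $U_q(y)=V_q(y\wedge z_q)$. By Proposition \ref{PBell}, the only optimal policy replaces the cap $y$ by $y\wedge z_r$ at a controllable transition into $r$. Taking right derivatives in (\ref{bell}) at a rational $y<1$ gives
$$v_q=2(y-k_q)+\gamma\sum_{e\in E_{uc}}v_{qe}+\gamma\sum_{e\in E_c}\min(v_{qe},0),$$
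where $v_q$ is the right derivative of $V_q$ at $y$. Since $y<z_q$ if and only if $v_q<0$, Lemma \ref{LLP} lets us locate $z_q$ by bisection. As $z_q\in\Gamma^*$ is a rational of polynomial length, it is then recovered exactly by continued fractions \cite{S86}. Finally, $U_q(y)=V^\Gamma_q(y\wedge z_q)$ for $\Gamma=\{y,1\}\cup\{z_r:r\in Q\}$.
\end{IEEEproof}

\section{Number of Enabling Degrees}
We now show that one fuzzy transition is enough to make the number of degrees exponential. From here on, $p\geq2$ is a fixed integer.

\begin{Def}
An instance is \emph{$i$-fuzzy} if $E_{uc}=\{a,b\}$, $E_c=\{c\}$, $\gamma=1$, $\K$ is crisp, $G$ is acyclic, and all transitions of $G$ have grade $1$ except for $i$ transitions of grade $1/2$.
\end{Def}

Equation (\ref{bell}) builds functions by sums and running minima. We first study these operations on periodic functions, and afterwards realize them by automata. For $f:\mathbb{R}\to\mathbb{R}$ and $\sigma\geq0$, let
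$$R_\sigma f(x)=\inf_{d\geq0}\,[f(x-d)+\sigma d].$$
We apply $R_\sigma$ only where the infimum is attained. It commutes with translations, and it increases neither Lipschitz constants nor uniform distances. If $f$ is continuous with period $h$, the infimum is attained with $d\leq h$.

Let $P(x)=\dist(x,\Z)^2$. For $i\geq0$ and $j$ taken modulo $4$, define the wave
$$P_{i,j}(x)=2^{4-i}P(2^ix+j/4),$$
which has period $2^{-i}$. The following lemma says that the four waves of one period generate the four waves of half that period.

\begin{Lem}\label{Lhalf}
For all $i$ and $j$,
\begin{align}
P_{i+1,2j+2}&=P_{i,j}+P_{i,j+2}-2^{1-i},\label{even}\\
P_{i+1,2j+1}&=2R_4P_{i,j}+2R_4P_{i,j+2}-3\cdot2^{-i}.\label{odd}
\end{align}
\end{Lem}
\begin{IEEEproof}
Write $\tilde P=R_{1/4}P$. We claim that
\begin{align}
P(x)+P(x+\tfrac12)&=\tfrac12P(2x+\tfrac12)+\tfrac18,\label{e0}\\
\tilde P(x)+\tilde P(x+\tfrac12)&=\tfrac14P(2x+\tfrac14)+\tfrac3{32}.\label{o0}
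\end{align}
Both sides of each identity have period $1/2$. On $[-\frac12,0]$, both sides of (\ref{e0}) equal $2(x+\frac14)^2+\frac18$. For (\ref{o0}), put $u=x-\frac18$. Completing squares gives
$$P(x)-\tfrac x4=\min_{l\in\Z}\big[(u-l)^2-\tfrac l4\big]-\tfrac1{64}.$$
Taking the running minimum and adding $x/4$ back, we obtain
$$\tilde P(x)=\tfrac u4+\tfrac1{64}+\min_{l\in\Z}\big[(l-u)_+^2-\tfrac l4\big].$$
Let $|u|\leq\frac12$. The term $l=0$ is $u_-^2\leq\frac14$. The terms with $l<0$ are at least $\frac14$. Those with $l>0$ are nonnegative, and they are at least $\frac34$ if $u\leq0$. So $\tilde P(x)=\frac u4+\frac1{64}+u_-^2$. For $-\frac12\leq u\leq0$, both sides of (\ref{o0}) therefore equal $(u+\frac14)^2+\frac3{32}$.

Finally, $R_4P_{i,j}(x)=2^{4-i}\tilde P(2^ix+j/4)$. Substituting $2^ix+j/4$ for $x$ in (\ref{e0}) and (\ref{o0}) yields (\ref{even}) and (\ref{odd}).
\end{IEEEproof}

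\begin{Def}
A \emph{circuit} is an acyclic network with inputs $P_{0,0},\ldots,P_{0,3}$, one output, and gates of three kinds:

1) $f+g$;

2) $f+r$, where $r$ is a rational constant;

3) $R_\sigma f$, where $\sigma$ is a positive integer; such a gate is marked with a rational period $h\leq1$ of $f$.

The \emph{size} of the circuit is the number of gates plus the sum of $\log_2\sigma$ over the gates of the third kind. The \emph{reach} of a gate is the largest sum of marks along a path from an input up to and including that gate. The reach of the circuit is that of its output.
\end{Def}

Every gate computes a continuous function of period $1$. A positive integer multiple $\mu f$ costs $O(\log\mu)$ gates. By Lemma \ref{Lhalf}, all waves $P_{i,j}$ with $i\leq m$ can be computed together in size $O(m)$ and with reach below $2$.

Unfold a circuit into a tree rooted at its output. A \emph{run} gives each node a real \emph{position}, as follows. The children of a gate of the first or second kind inherit its position. The child of a gate $R_\sigma f$ at position $x$ has position $x-d$ for some $d\geq0$. The run is \emph{$\eta$-optimal} if $f(x-d)+\sigma d\leq R_\sigma f(x)+\eta$ at every such gate.

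\begin{Lem}\label{Lsim}
Let a circuit with output $F$, size $m$, and reach $\rho$ be given, together with a rational $\eta\in(0,1)$. Put $N=\lceil\rho\rceil+4$. In polynomial time one can construct rationals $\tau,\kappa\in(0,\eta]$ and $r$, and a $1$-fuzzy instance with $O(m+\log(1/\eta)+N\log N)$ states in which only $c$ is defined initially, such that:

1) $\min F\leq\kappa\,\opt_p-r\leq\min F+\eta$;

2) for every nearest language $\M$ there is an $\eta$-optimal run such that $(1+\tau x)/2$ is a grade of $\M$ for each of its positions $x$.
\end{Lem}
\begin{IEEEproof}
We construct an acyclic automaton whose states have the labels $(1,1)$, $(1,0)$, and $(\frac12,0)$. Let $\tau\leq1/N$ be a power of $2$, to be chosen in Step 4, and put $\kappa=2^p\tau/(p(p-1))$. Write caps as $y=(1+\tau x)/2$, where the position $x$ ranges over $X=[-1/\tau,1/\tau]$. The losses for the three labels are, respectively,
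$$2^{-p}(1-\tau x)^p,\quad 2^{-p}(1+\tau x)^p,\quad 2^{-p}(1+\tau x_-)^p.$$
Given a state $q$ and a rational \emph{offset} $r$, put
$$\tilde V_q(x)=\kappa V_q((1+\tau x)/2)-r.$$
Say that $q$, with this offset, \emph{represents} $f:\mathbb{R}\to\mathbb{R}$ on $I\subseteq X$ with error $\zeta$ if
$$\tilde V_q\geq f\ \text{ on }X,\qquad \tilde V_q\leq f+\zeta\ \text{ on }I.$$
The lower bound is required on all of $X$, so the supervisor gains nothing by leaving $I$. Constants can be added to $f$ by changing the offset. Since a loss lies in $[0,1]$, equation (\ref{bell}) gives two rules.

\emph{Sum rule.} Let $q$ and $q'$ represent $f$ and $f'$ on $I$ with errors $\zeta$ and $\zeta'$. A new state with label $(1,1)$, from which $a$ leads to $q$ and $b$ leads to $q'$, represents $f+f'$ on $I$ with error $\zeta+\zeta'+\kappa$. The offsets add.

\emph{Minimum rule.} Let $q$ represent $f$ on $I$ with error $\zeta$. Suppose that, for each $x\in I'\subseteq I$, the minimum of $f$ on $(-\infty,x]$ is attained in $I$. A new state with label $(1,1)$, from which $c$ leads to $q$, represents $R_0f$ on $I'$ with error $\zeta+\kappa$. The offset is unchanged.

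\emph{Step 1: the functions $x$, $-x$, $x_-$, and $x^2$.} A \emph{$\mu$-block} is an acyclic automaton over $\{a,b\}$ whose states share one label, and in which exactly $\mu$ strings are defined at the entry state. At that state, $V$ is $\mu$ times the loss. A single state is a $1$-block, and a new entry state with one or two transitions to the old one turns $\mu$ into $\mu+1$ or $2\mu+1$. So $O(1+\log\mu)$ states suffice. For $|z|\leq1$ we have
\begin{gather*}
0\leq(1+z)^p-1-pz\leq2^pz^2,\\
0\leq(1+z)^p+(1-z)^p-2-p(p-1)z^2\leq2^pz^4.
\end{gather*}
If $\mu=(p-1)\tau^{-2}$, then $\kappa\mu2^{-p}=1/(p\tau)$. Hence the $\mu$-blocks with the three labels represent $-x$, $x$, and $x_-$, respectively. We put a state with label $(1,1)$ and a single $a$-transition in front of the third block, and access that block only through this state. If $\mu=\tau^{-3}$, then $\kappa\mu2^{-p}=1/(p(p-1)\tau^2)$. Hence a state with label $(1,1)$, from which $a$ and $b$ lead to $\mu$-blocks with labels $(1,1)$ and $(1,0)$, represents $x^2$. All four functions are represented on $[-1,N]$ with error $\zeta_0=2^{p+1}N^3\tau$. Note that $\kappa\leq\zeta_0$. These four parts are built once and then shared.

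\emph{Step 2: the inputs.} The minimum rule, applied to $x^2$ and to $(x-3)^2$, represents $x_-^2$ and $(3-x)_+^2$ on $[-1,N]$. For $w\in\frac14\Z$ with $w\geq2$, let
$$f_w(x)=(x-w)^2+2(w^2+w-1)x_-+(w^2-2)x_-^2.$$
Up to a constant, $16f_w$ is a combination of $x^2$, $-x$, $x_-$, and $x_-^2$ with positive integer coefficients, so it can be represented on $[-1,N]$. Now $f_w(x)$ equals $(w^2-1)(x+1)^2+1$ for $x\leq0$, and $(x-w)^2$ for $x\geq0$. It follows that
$$R_0f_w(x)\geq t_w(x):=\min\{1,(w-x)_+^2\}$$
for all $x$. For $x\geq-1$ equality holds, with a minimizer in $[-1,x]$. Thus $16t_w$ is represented on $[-1,N]$.

For $\theta\in\{0,\frac14,\frac12,\frac34\}$, the sum rule now represents $16g$, where
$$g(x)=x+(3-x)_+^2+\sum_{l=2}^Nt_{l+\theta}(x).$$
Compare $g$ with $g^*(x)=P(x-\theta-\frac12)+N+\theta-\frac14$, whose maximum is $N+\theta$. If $x=\theta+i+u$ with an integer $1\leq i<N$ and $0\leq u\leq1$, then
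$$x+\sum_lt_{l+\theta}(x)=x+(1-u)^2+N-i-1=g^*(x).$$
If $x\geq N+\theta$, then $g(x)\geq x\geq g^*(x)$. If $x\leq1+\theta$, then $g(x)\geq x+(3-x)+(N-1)\geq g^*(x)$. So $g\geq g^*$ everywhere, with equality on $[3,N]$. Letting $\theta$ vary, we have represented all four inputs on $[3,N]$, using the rules $O(N\log N)$ times.

\emph{Step 3: the gates.} We represent each gate of reach $\rho'$ on $[3+\rho',N]$, by induction. This is immediate for the first two kinds. For $R_\sigma f$ with mark $h$, use
$$R_\sigma f(x)=\sigma x+\min_{x'\leq x}\,[f(x')-\sigma x'].$$
The minimum is attained in $[x-h,x]$. We may thus add $-\sigma x$ to $f$, apply the minimum rule, and add $\sigma x$.

\emph{Step 4: the instance.} Steps 2 and 3 use the rules $\nu=O(m+N\log N)$ times, and $\nu$ does not depend on $\tau$. All errors are at most $3^\nu\zeta_0$. Let $\tau$ be the largest power of $2$ for which $3^\nu\zeta_0\leq\eta$. Then $\tau\leq1/N$ and $\tau,\kappa\leq\eta$, and the blocks have $O(\nu+\log(1/\eta))$ states. Add an initial state with label $(1,1)$, from which $c$ leads to the state $q_1$ that represents $F$. Let $r$ be the offset of $q_1$.

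Let $G$ be the resulting automaton, with grade $1/2$ on the transition that enters the block labelled $(\frac12,0)$ and grade $1$ elsewhere. Let $H$ be its restriction to the states labelled $(1,1)$. No transition leaves a block, so the joint automaton is the accessible part of $G$ with the intended labels. The initial state has loss $0$ at cap $1$, and hence $\kappa\,\opt_p-r=\min_X\tilde V_{q_1}$. Since $[3+\rho,N]$ contains a full period of $F$, assertion 1) follows.

For 2), take the policy of $\M$. Each node of the unfolded circuit corresponds to a string that leads to the state representing its gate or input. That state has label $(1,1)$, so the cap $(1+\tau x)/2$ of the string is a grade of $\M$. The positions $x$ form a run. At a node with function $f$, state $q$, and position $x$, call $\tilde V_q(x)-f(x)\geq0$ the \emph{excess}. The position of the root minimizes $\tilde V_{q_1}$, so its excess is at most $\eta$ by 1). At a gate of the first or second kind, the excess is at least that of each child. At a gate $R_\sigma f$ with state $q$, whose child has state $q'$, Proposition \ref{PBell} and Step 3 give
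$$\tilde V_q(x)\geq\sigma x+\tilde V_{q'}(x-d)-\sigma(x-d).$$
The excess there is thus at least the excess of the child plus the nonnegative number $f(x-d)+\sigma d-R_\sigma f(x)$. By induction from the root, all these numbers are at most $\eta$.
\end{IEEEproof}

With these two lemmas we can show that the exponential bound of Theorem \ref{Tfinite} is unavoidable.

\begin{Thm}\label{Tmany}
Fix an integer $p\geq2$. For every $m\geq1$ there is a $1$-fuzzy instance with $O(m)$ states in which every nearest language has at least $2^m$ grades. Every supervisor that achieves a nearest language therefore uses at least $2^m-3$ different enabling degrees.
\end{Thm}
\begin{IEEEproof}
Let $F_m=P_{4m,0}$, and for $i=m-1,\ldots,0$ let
$$F_i=R_1(F_{i+1}+8P_{4i,0})+R_1(F_{i+1}+8P_{4i,2}).$$
Then $F_i$ has period $16^{-i}$, and we mark its two gates $R_1$ with this period. The circuit for $F_0$ has size $O(m)$ and reach below $4$. Apply Lemma \ref{Lsim} with $\eta=16^{-m}$. Choosing one of the two summands at each stage $i$ leads to $2^m$ occurrences of $F_m$. It suffices to show that an $\eta$-optimal run gives them distinct positions.

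Consider a move from $x$ to $x'=x-d$ at stage $i$, and put $h=16^{-i}$. The wave added there is $128\,\dist(\cdot,\Lambda)^2/h$, where $\Lambda=h\Z$ in the first summand and $\Lambda=h/2+h\Z$ in the second. Let $w$ be the largest point of $\Lambda$ with $w\leq x$. Choose $x^*\in(w-h/16,w]$ congruent to $x'$ modulo $h/16$. Then $F_{i+1}(x^*)=F_{i+1}(x')$, and comparing the moves to $x'$ and to $x^*$ gives
$$\frac{128}{h}\dist(x',\Lambda)^2+d\leq\frac h2+\frac{17h}{16}+\eta<2h.$$
Hence $\dist(x',\Lambda)<h/8$ and $d<2h$.

If two branches separate at stage $i$, their positions just after that stage therefore differ by more than $h/4$. Afterwards each position only decreases, and it does so by less than $2h(\frac1{16}+\frac1{16^2}+\cdots)=2h/15<h/4$ in total. The final positions are thus different.
\end{IEEEproof}

\section{Complexity of Nearest Controllable Languages}
In this section the positions of a run are used to store truth assignments. We reduce from the truth problem for quantified Boolean formulas with three literals per clause, which is PSPACE-complete \cite{SM73}.

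We need the triangular waves $D_i(x)=\dist(x,2^{-i}\Z)$ with both signs, although circuits cannot subtract.

\begin{Lem}\label{Lneg}
For $l>i$, each of $16D_i$ and $-16D_i$ is within uniform distance $2^{2-l}$ of the output of a circuit of size $O(l)$.
\end{Lem}
\begin{IEEEproof}
Since $P(x+\frac12)=(\frac12-D_0(x))^2$, we have $P(x)-P(x+\frac12)=D_0(x)-\frac14$. Consequently,
$$16D_i=P_{i,0}-P_{i,2}+2^{2-i}.$$
It remains to approximate $-P_{i,j}$. By (\ref{even}),
$$-P_{i,j}=P_{i,j+2}-2^{1-i}-P_{i+1,2j+2}.$$
Apply this repeatedly to the last term until it has the form $-P_{l,j'}$, and then drop that term. Its absolute value is at most $2^{2-l}$.
\end{IEEEproof}

The next lemma gives one gate that forces a step and one that offers a choice.

\begin{Lem}\label{Lmove}
Let $f$ have period $1$ and a positive integer Lipschitz constant $\lambda$. For $i\geq1$, put $\Delta=2^{-i}$ and
\begin{align*}
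A_if&=R_\lambda(f-2\lambda D_{i-1})+\lambda\Delta,\\
C_if&=R_\lambda(f+\lambda D_i-\lambda D_{i-1}).
\end{align*}
Both functions are $3\lambda$-Lipschitz, and for $x\in2\Delta\Z$,
$$A_if(x)=f(x-\Delta),\quad C_if(x)=f(x)\wedge f(x-\Delta).$$
\end{Lem}
\begin{IEEEproof}
The Lipschitz bound holds because $D_i$ and $D_{i-1}$ are $1$-Lipschitz. For $x\in2\Delta\Z$, each of these waves has the same value at $x-d$ as at $d$. Moreover, $D_{i-1}(d)=d$ on $[0,\Delta]$, and $D_{i-1}\leq\Delta$ everywhere. So, for $d\geq0$,
\begin{align*}
d-2D_{i-1}(d)+\Delta&\geq|d-\Delta|,\\
d+D_i(d)-D_{i-1}(d)&\geq\dist(d,\{0,\Delta\}),
\end{align*}
with equality on $[0,\Delta]$. As $f$ is $\lambda$-Lipschitz, the first infimum is attained at $d=\Delta$, and the second at $d=0$ or $d=\Delta$.
\end{IEEEproof}

\begin{Thm}\label{Thard}
Fix an integer $p\geq2$. Given a $1$-fuzzy instance and a rational $t$, it is PSPACE-hard to distinguish $\opt_p\leq t$ from $\opt_p\geq t+13$. In particular, computing $\opt_p$ to within $1$ is PSPACE-hard. For $p=2$ and $\gamma=1$, deciding whether $\opt_2\leq t$ is PSPACE-complete.
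\end{Thm}
\begin{IEEEproof}
Take a quantified formula. Write $\mathrm{NAE}(u,v,w)$ for the constraint that $u$, $v$, and $w$ are not all equal. A clause with literals $u,v,w$ holds if and only if, for some $z$, both $\mathrm{NAE}(u,v,z)$ and $\mathrm{NAE}(\bar z,w,0)$ hold. We may therefore assume that the formula is a conjunction of NAE constraints on literals of variables $\beta_1,\ldots,\beta_m$, where $\beta_1$ is the constant $0$ and $\beta_2,\ldots,\beta_m$ are quantified in this order. Encode values of the first $i$ variables by
$$x(\beta_1,\ldots,\beta_i)=-\sum_{j\leq i}\beta_j2^{-j}.$$
We first build a circuit that has the functions $\pm D_0,\ldots,\pm D_{m+1}$ as inputs. All its gates of the third kind get the mark $1$.

Let $x=x(\beta_1,\ldots,\beta_m)$ and $\Delta=2^{-m-1}$. On $[-x,-x+\Delta]$, the even function $D_{j-1}$ has slope $1$ if $\beta_j=0$, and slope $-1$ if $\beta_j=1$. For a literal $u$, put $g_u=-D_{j-1}$ if $u$ is $\beta_j$, and $g_u=D_{j-1}$ if $u$ is $\bar\beta_j$. Identifying literals with their truth values, we get
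$$g_u(x-\Delta)-g_u(x)=\Delta(2u-1).$$
Let $g_{uv}=g_u+g_{\bar v}$, so that $g_{vu}=-g_{uv}$. By Lemma \ref{Lmove}, the function $h_{uv}=C_{m+1}g_{uv}+g_{vu}$ satisfies
$$h_{uv}(x)=2^{-m}\min(0,u-v).$$
The cyclic sequence $u,v,w$ has exactly one step from $0$ to $1$ if its terms are not all equal, and none otherwise. So $2^{-m}+h_{uv}+h_{vw}+h_{wu}$ has the value $0$ at $x$ if $\mathrm{NAE}(u,v,w)$ holds, and the value $2^{-m}$ if it fails. Let $f_m$ be the sum of these functions over all constraints.

For $i=m,\ldots,2$, define
$$f_{i-1}=\begin{cases}C_if_i,&\text{if $\beta_i$ is existential,}\\ f_i+A_if_i,&\text{if $\beta_i$ is universal.}\end{cases}$$
By Lemma \ref{Lmove} and downward induction, $f_i(x(\beta_1,\ldots,\beta_i))$ is $0$ if the formula is true once these values are fixed, and is at least $2^{-m}$ otherwise. The Lipschitz constants grow by a factor of at most $4$ per step, so they have polynomial length. Let $\lambda$ be the one for $f_1$, and put $F=f_1+\lambda D_0$. Since $f_1$ has period $1$, we have $\min F=f_1(0)$. This is $0$ for a true formula and at least $2^{-m}$ for a false one.

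Multiplying all inputs, constants, and parameters $\sigma$ by $16$ gives a circuit of polynomial size for $16F$. Replace its inputs by the circuits of Lemma \ref{Lneg}. A gate at most doubles the uniform error, so a polynomially large $l$ makes the error at the output at most $2^{-m}$. Apply Lemma \ref{Lsim} with $\eta=2^{-m}$. Then $\kappa\,\opt_p-r$ is at most $2\eta$ for a true formula, and at least $15\eta$ for a false one. As $\kappa\leq\eta$, the number $t=(r+2\eta)/\kappa$ is as required. The last assertion now follows from 3) of Theorem \ref{Talg}.
\end{IEEEproof}

A distance is a sum over exponentially many strings, so it might be hard to compute even if each decision of an optimal supervisor were easy. Our last result shows that the very first decision is already hard.

\begin{Thm}\label{Tfirst}
Let $p=2$ and $\gamma=1$. Deciding whether some nearest language $\M$ has $\M(c)>1/2$, for a given controllable event $c$, is PSPACE-complete. It remains hard for $2$-fuzzy instances in which either all nearest languages have $\M(c)>1/2$ or all have $\M(c)<1/2$.
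\end{Thm}
\begin{IEEEproof}
Membership is 3) of Theorem \ref{Talg}. For hardness, take the instance and the number $t$ from the preceding proof. Let $q_1=q_0c$ and $Y(y)=(1-y)^2+V_{q_1}(y)$. Then $\min Y\leq t+1$ if the formula is true, and $\min Y\geq t+13$ if it is false.

For an integer $\mu\geq0$, redirect the initial transition to a new state $q'$ with label $(1,1)$. From $q'$, let $a$ lead to $q_1$. If $\mu>0$, let $b$ lead with grade $1/2$ to a new $\mu$-block labelled $(\frac12,0)$. The values $\M(c)$ of the nearest languages are now exactly the minimizers of $V_{q'}$, and
$$V_{q'}(y)-\frac\mu4=\begin{cases}Y(y)+\mu(y^2-\frac14),&y\leq\frac12,\\ Y(y),&y\geq\frac12.\end{cases}$$
Let $\psi(\mu)=U_{q'}(\frac12)-\mu/4$ be the minimum of the first branch. For caps at most $1/2$, no loss changes if the plant grades $1/2$ are raised to $1$. So $\psi(\mu)$ is computable in polynomial time by Proposition \ref{Pcrisp}.

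If $\psi(0)\leq t+3$, the formula is true, and we output the instance of Example \ref{E1}, in which $\M(c)=2/3$. Suppose that $\psi(0)>t+3$. We have $0\leq\psi(\mu)-\psi(\mu+1)\leq\frac14$ and $\psi(\mu)\leq Y(0)-\mu/4$. Binary search therefore finds $\mu\geq1$, of polynomial length, with $t+2<\psi(\mu)\leq t+3$. We output the corresponding $2$-fuzzy instance.

If the formula is true, then $Y(y)\leq t+1$ for some $y$, and $y>1/2$ because $\psi(0)>t+3$. This value is below $\psi(\mu)$, so every minimizer of $V_{q'}$ exceeds $1/2$. If the formula is false, then $Y\geq t+13>\psi(\mu)$ on $[\frac12,1]$, so every minimizer is less than $1/2$.
\end{IEEEproof}

\begin{Rem}
Theorems \ref{Tmany}--\ref{Tfirst} concern optimality that is exact, or exact up to a very small relative error. In the instances above, $\opt_p$ is exponentially large. By 2) of Theorem \ref{Talg}, a designer who accepts a distance one percent above the optimum needs only polynomial time and polynomially many degrees.
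\end{Rem}

\section{Conclusion}
We have studied the two-sided approximation of a fuzzy specification by controllable fuzzy languages, for deterministic finite maxmin automata. Among the Minkowski distances of order $1,2,\ldots,\infty$, exactly the Hamming and Chebyshev distances always admit optimal supervisors with polynomially many degrees. Unless $\mathrm{P}=\mathrm{PSPACE}$, they are also the only ones for which the least distance can be computed to a prescribed number of digits in polynomial time. For the other orders, a single transition of grade $1/2$ can force the supervisor to use the digits of its enabling degree as a memory.

Several questions remain. For plants with cycles, we have shown only that $\opt_2$ can be approximated in polynomial space, and we do not know whether exact comparison with a threshold is in PSPACE. Our lower bounds use $\gamma=1$, and they do not cover a fixed discount below $1/|E|$. Nearest languages for nondeterministic plants and under partial observation also deserve study.

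\end{document}
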